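# The width of weak sharp solution sets for generalized variational inequalities with Lipschitz convex-valued maps

Claude

*Autonomous unpublished manuscript*

**Abstract** We study generalized variational inequalities whose map is $L$-Lipschitz and has nonempty bounded closed convex values, and whose solution set $S$ is nonempty, closed, convex and weak sharp with parameter $\alpha$. No monotonicity is assumed. We show that $\alpha/L$ is limited by the size of $S$. In finite dimensions, suppose that $S$ is compact and that the normal cone of the feasible set has constant dimension along $S$. Then the supremum of $\alpha/L$ over all maps with solution set $S$ equals the minimal width of $S$ in the orthogonal complement of that cone. For unconstrained problems in an infinite dimensional Hilbert space, the supremum is within absolute constant factors of the Hausdorff measure of noncompactness of $S$, so $S$ is never compact. As an application, consider unconstrained problems in $\mathbb R^n$, $n\ge2$, with $S$ in a given ball of radius $R$ and $\kappa=LR/\alpha>2$. The worst-case number of evaluations needed to find an exact solution with probability $1/2$ lies between $\frac12((\kappa-2)/4)^n$ and $\lceil(4\kappa)^n\rceil$.

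**Keywords** Generalized variational inequalities · Weak sharp solutions · Lipschitz continuous set-valued maps · Minimal width · Measure of noncompactness · Finite convergence

**Mathematics Subject Classification** 49J40 · 49J53 · 47H04 · 47H08 · 52A40 · 90C33

## 1 Introduction

Burke and Ferris [4] developed weak sharp minima as a condition for the finite termination of optimization algorithms, and Marcotte and Zhu [9] carried the idea over to point-to-point variational inequalities. Wu and Wu [15] treated Hilbert spaces. Al-Homidan, Ansari and Nguyen [2] gave characterizations that avoid gap functions. Xiong and Li [16] proved finite termination for maximally monotone set-valued maps. Al-Homidan, Ansari and Burachik [1] went beyond monotonicity: their Theorem 4 assumes instead that the set-valued map is Lipschitz continuous, or inner-semicontinuous in finite dimensions. More recently, Wang et al. [14] studied weak sharpness and a relaxation of it for equilibrium problems.

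These works characterize weak sharpness and derive its consequences. To our knowledge, they do not ask how far it is compatible with continuity of a set-valued map. The question matters because the basic set-valued example, the subdifferential of the norm, has a sharp solution only because it jumps there. For an $L$-Lipschitz map with sharpness parameter $\alpha$, the argument of [1] works within distance $\alpha/L$ of the solution set. We ask how large this radius can be when the solution set is prescribed.

For maps with bounded closed convex values, we show that a large radius forces a large solution set. In the simplest case, an unconstrained problem in $\mathbb R^n$ with a nonempty compact convex solution set $S$, the result is

$$
\text{minimal width of } S\ \ge\ \alpha/L ,
$$

and equality is attained for every convex body $S$.

The closest results we know are those of Saint Raymond [13], Naselli Ricceri [11] and Gel'man [5]. They estimate the topological dimension of the fixed point set of a set-valued map, typically through the dimension of its values, and [11] includes an application to variational inequalities. Our estimates are metric, and we make no assumption on the dimension of the values. The fixed point arguments we use descend from those of Hartman and Stampacchia [6] and Browder [3].

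Section 2 fixes the setting and lists the tools. Section 3 treats compact solution sets in finite dimensions. It gives two-sided bounds for every feasible set, which coincide when the normal cone has constant dimension along the solution set. When the cone itself is constant, it also identifies the sets that occur for inner-semicontinuous maps. Section 4 deals with noncompact sets and infinite dimensional spaces. In Sect. 5 we bound, from above and below, the cost of finding an exact solution of an unconstrained problem. We also show there that the inner-semicontinuous part of [1, Theorem 4] needs an additional hypothesis, and we supply one.

## 2 Formulation, notation and preliminary results

Let $H$ be a real Hilbert space with closed unit ball $B$, and let $C\subset H$ be nonempty, closed and convex. We write $P_C$ for the metric projection onto $C$, and $T_C(x)$, $N_C(x)$ for the tangent and normal cones, which are polar to each other. The polar of a cone $K$ is $K^\circ$.

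Given $F:C\rightrightarrows H$, the *generalized variational inequality problem* (GVIP) asks for $x\in C$ such that some $u\in F(x)$ satisfies

$$
\langle u,y-x\rangle\ge0\quad\text{for all } y\in C. \tag{1}
$$

The set of such $x$ is the *solution set* of $F$. If $C=H$, the problem is $0\in F(x)$.

**Definition 1** The map $F$ is

(a) *admissible* if its values are nonempty, bounded, closed and convex;

(b) *$L$-Lipschitz* if $F(x)\subset F(y)+L\|x-y\|B$ for all $x,y\in C$;

(c) *inner-semicontinuous* if, whenever $x_k\to x$ in $C$ and $u\in F(x)$, there are $u_k\in F(x_k)$ with $u_k\to u$.

Each of these properties passes to the extension $F\circ P_C$, so nothing is lost by defining $F$ only on $C$.

Throughout, $S$ is a nonempty closed convex subset of $C$, and

$$
V(x):=T_C(x)\cap N_S(x),\qquad x\in S.
$$

**Definition 2** ([1, Definition 5]) The solution set $S$ of $F$ is *weak sharp with parameter* $\alpha>0$ if

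$$
\alpha B\subset F(x)+V(x)^\circ\quad\text{for all } x\in S. \tag{2}
$$

The following quantity is the subject of the paper.

**Definition 3** We denote by $\omega(C,S)$ the supremum of $\alpha/L$ over all $\alpha,L>0$ for which some admissible $L$-Lipschitz map on $C$ has solution set $S$, weak sharp with parameter $\alpha$. If there is no such map, $\omega(C,S):=0$.

For an admissible $F$, put $\sigma(x,v):=\max_{u\in F(x)}\langle u,v\rangle$. For $x\in C\setminus S$, put $\nu(x):=(x-P_Sx)/d(x,S)$. This unit vector satisfies

$$
\nu(x)\in V(P_Sx),\qquad -\nu(x)\in T_C(x). \tag{3}
$$

**Lemma 1** *Let $F$ be admissible with solution set $S$.*

(a) *Condition (2) holds if and only if $\sigma(x,v)\ge\alpha\|v\|$ for all $x\in S$ and $v\in V(x)$.*

(b) *If (2) holds and $F$ is $L$-Lipschitz, then*

$$
\sigma(x,v)\ge(\alpha-L\|x-y\|)\|v\|\quad\text{for all } x\in C,\ y\in S,\ v\in V(y). \tag{4}
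$$

(c) *Suppose that (2) holds, $\dim H<\infty$, $F$ is inner-semicontinuous, $S$ is compact and $N_C$ is constant on $S$. If $x_k\in C\setminus S$ and $d(x_k,S)\to0$, then $\liminf_k\sigma(x_k,\nu(x_k))\ge\alpha$.*

*Proof* (a) Since $F(x)$ is weakly compact, the convex set $F(x)+V(x)^\circ$ is closed. Its support function equals $\sigma(x,\cdot)$ on $V(x)$ and $+\infty$ elsewhere. Compare it with the support function of $\alpha B$.

(b) This follows from (a) and $|\sigma(x,v)-\sigma(y,v)|\le L\|x-y\|\|v\|$.

(c) Pass to a subsequence that realizes the lower limit and along which $x_k\to x\in S$ and $\nu(x_k)\to v$. We have $T_C(P_Sx_k)=T_C(x)$, and $N_S$ has closed graph, so (3) gives $v\in V(x)$. By (a), some $u\in F(x)$ has $\langle u,v\rangle\ge\alpha$. Take $u_k\in F(x_k)$ with $u_k\to u$. Then $\sigma(x_k,\nu(x_k))\ge\langle u_k,\nu(x_k)\rangle\to\langle u,v\rangle$. □

*Remark 1* Part (a) is the direction-by-direction form of [1, Proposition 4]. That proposition asserts that one element of $F(x)$ serves for all $v$, which fails for the subdifferential of $|\cdot|$ on $C=\mathbb R$. We use only (a).

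Besides the fixed point theorems of Brouwer and Kakutani, we need three published results.

- **Michael [10].** An inner-semicontinuous map from a metric space to $H$ with nonempty closed convex values has a continuous selection through any given point of its graph.
- **Lin and Sternfeld [8].** Every noncompact closed convex subset $K$ of a Banach space has a Lipschitz self-map $q$ with $\inf_{y\in K}\|q(y)-y\|>0$.
- **Rogers and Shephard [12].** Every convex body $K\subset\mathbb R^n$ satisfies $\operatorname{vol}(K-K)\le\binom{2n}{n}\operatorname{vol}K$.

## 3 Compact weak sharp solution sets in finite dimensions

In this section $H=\mathbb R^n$ and $S$ is compact. Both theorems below rest on the next lemma, which uses the fact that there are no solutions outside $S$.

**Lemma 2** *Let $F$ be admissible and inner-semicontinuous, with solution set $S$. Assume that, for some $\varepsilon>0$,*

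$$
\sigma(x,\nu(x))>0\quad\text{for all } x\in C \text{ with } d(x,S)=\varepsilon. \tag{5}
$$

*If $v:S\to\mathbb R^n$ is continuous and $-v(x)\in T_C(x)$ for all $x\in S$, then $\sigma(x,v(x))\le0$ for some $x\in S$.*

*Proof* Suppose that $\sigma(x,v(x))>0$ throughout $S$. Consider the compact sets

$$
D:=\{x\in C: d(x,S)\le\varepsilon\},\qquad A:=S\cup\{x\in C:d(x,S)=\varepsilon\}.
$$

Define the continuous map $a:A\to\mathbb R^n$ by $a=v$ on $S$ and $a=\nu$ on $A\setminus S$. For each $z\in A$, Michael's theorem gives a continuous selection $f_z$ of $F$ on $D$ with $\langle f_z(z),a(z)\rangle>0$. The set

$$
U_z:=D\setminus\{x\in A:\langle f_z(x),a(x)\rangle\le0\}
$$

is open in $D$ and contains both $z$ and $D\setminus A$. Hence these sets cover $D$. Combine finitely many $f_z$ by a subordinate partition of unity. Since $F$ has convex values, the result is a continuous selection $f$ of $F$ on $D$ with

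$$
\langle f(x),a(x)\rangle>0\quad\text{for all } x\in A. \tag{6}
$$

The set $D$ is convex, so $x\mapsto P_D(x-f(x))$ has a fixed point $x^*$. That is,

$$
\langle f(x^*),y-x^*\rangle\ge0\quad\text{for all } y\in D. \tag{7}
$$

If $d(x^*,S)=\varepsilon$, the choice $y=P_Sx^*$ contradicts (6). Thus $d(x^*,S)<\varepsilon$, and $D$ contains a neighborhood of $x^*$ in $C$. By convexity, (7) then holds for all $y\in C$. It follows that $x^*\in S$ and, since $-v(x^*)\in T_C(x^*)$, that $\langle f(x^*),v(x^*)\rangle\le0$. This also contradicts (6). □

### 3.1 Lipschitz continuous maps

For a subspace $E$, let

$$
w_E(S):=\sup\{r\ge0: rB\cap E\subset S-S\}.
$$

In particular, $w_{\{0\}}(S)=+\infty$. If $S-S\subset E\ne\{0\}$, comparison of support functions shows that this is the *minimal width* of $S$ in $E$:

$$
w_E(S)=\min_{e\in E,\ \|e\|=1}\ \max_{x,y\in S}\langle e,x-y\rangle .
$$

**Theorem 1** *Let $S\subset C\subset\mathbb R^n$ with $S$ compact, and put*

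$$
E_0:=\Big(\bigcap_{x\in S}N_C(x)\Big)^{\perp},\qquad E_1:=\Big(\bigcup_{x\in S}N_C(x)\Big)^{\perp}.
$$

*Then*

$$
w_{E_0}(S)\le\omega(C,S)\le w_{E_1}(S). \tag{8}
$$

*If $\dim N_C(x)$ is constant on $S$, then $E:=N_C(x)^\perp$ does not depend on $x\in S$, it contains $S-S$, and*

$$
\omega(C,S)=w_E(S). \tag{9}
$$

*In this case the supremum defining $\omega(C,S)$ is attained whenever it is positive and finite.*

*Proof* We begin with the upper bound. Let $F,\alpha,L$ be as in Definition 3. By (3) and (4), condition (5) holds for $0<\varepsilon<\alpha/L$. Let $\tau\in E_1$ with $\|\tau\|<\alpha/L$, and suppose that $\tau\notin S-S$. For $x\in S$, set

$$
y(x):=P_S(x+\tau),\qquad v(x):=x+\tau-y(x).
$$

Then $v$ is continuous and never zero, and $v(x)\in N_S(y(x))$. Since $P_S$ is nonexpansive, $\|y(x)-x\|\le\|\tau\|$.

As $\tau\in E_1$, both $\tau$ and $-\tau$ are tangent to $C$ at every point of $S$. Therefore

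$$
v(x)=\tau+(x-y(x))\in T_C(y(x)),\qquad -v(x)=-\tau+(y(x)-x)\in T_C(x).
$$

The first inclusion gives $v(x)\in V(y(x))$, so (4) yields

$$
\sigma(x,v(x))\ge(\alpha-L\|\tau\|)\|v(x)\|>0\quad\text{for all } x\in S.
$$

In view of the second inclusion, this contradicts Lemma 2. Hence $\tau\in S-S$. Since $S-S$ is closed,

$$
(\alpha/L)B\cap E_1\subset S-S, \tag{10}
$$

which proves the upper bound.

For the lower bound we may assume $w_{E_0}(S)>0$. Fix a real number $r$ with $0<r\le w_{E_0}(S)$, so that $rB\cap E_0\subset S-S$. Put

$$
N:=\bigcap_{x\in S}N_C(x),\qquad Q:=N^\circ\cap\operatorname{span}N.
$$

A nonzero $v'\in Q$ is not orthogonal to $N$, so $\langle\xi,v'\rangle<0$ for some $\xi\in N$. By compactness of the unit sphere, there is $b>0$ such that

$$
\max_{\xi\in N\cap B}\langle-\xi,v'\rangle\ge b\|v'\|\quad\text{for all } v'\in Q.
$$

Define the admissible $1$-Lipschitz map

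$$
F(x):=x-S-(r/b)(N\cap B).
$$

Every $x\in S$ is a solution, since $0\in F(x)$. Conversely, let $x$ satisfy (1) with $u=x-s-\xi$, where $s\in S$ and $\xi\in N\subset N_C(s)$. Then

$$
0\le\langle u,s-x\rangle=-\|x-s\|^2+\langle\xi,x-s\rangle\le-\|x-s\|^2,
$$

so $x=s$. Thus the solution set is $S$.

Let $x\in S$ and $v\in V(x)$. Write $v=v'+v''$ with $v'\in\operatorname{span}N$ and $v''\in E_0$. Since $v\in T_C(x)\subset N^\circ$, we have $v'\in Q$. Since $x$ maximizes $\langle v,\cdot\rangle$ on $S$,

$$
\sigma(x,v)=\max_{z\in S-S}\langle z,v\rangle+\frac rb\max_{\xi\in N\cap B}\langle-\xi,v'\rangle\ge r\|v''\|+r\|v'\|\ge r\|v\|.
$$

By Lemma 1(a), $S$ is weak sharp with parameter $r$. This proves (8).

Finally, take $x_0$ in the relative interior of $S$. A linear functional that is maximized over $C$ at $x_0$ is constant on $S$. Hence $N_C(x_0)\subset N_C(x)$ for all $x\in S$, and $S-S\subset N_C(x_0)^\perp$. If all these cones have the same dimension, they have the same span. Then $E_0=E_1=E$, which gives (9). For attainment, take $r=w_E(S)$ above. □

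*Remark 2* Formula (9) applies when $S$ is a singleton, when $S\subset\operatorname{int}C$, and when $S$ lies in the relative interior of a face of $C$. For $C=\mathbb R^n$ and a convex body $S$, an extremal map is $F(x)=x-S$.

### 3.2 Inner-semicontinuous maps

When the normal cone is constant along $S$, weakening Lipschitz continuity to inner-semicontinuity produces no new solution sets.

**Theorem 2** *Let $S\subset C\subset\mathbb R^n$ with $S$ compact, and suppose that $N_C(x)=N$ for all $x\in S$. The following are equivalent.*

(i) *$S$ is the weak sharp solution set of an admissible inner-semicontinuous map.*

(ii) *$S$ is the weak sharp solution set of an admissible Lipschitz map.*

(iii) *$\dim S+\dim N=n$.*

*Moreover, if $S=\{\bar x\}$ and $F$ is as in* (i)*, then every $u\in F(\bar x)$ satisfies (1) at $\bar x$.*

*Proof* Recall that $S-S\subset N^\perp$. Under (iii), the symmetric convex set $S-S$ spans $N^\perp$, so $w_{N^\perp}(S)>0$ and Theorem 1 gives (ii). Clearly (ii) implies (i).

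Let $F$ be as in (i). By Lemma 1(c), condition (5) holds for small $\varepsilon$. If (iii) fails, there is a unit vector $e\in N^\perp$ orthogonal to $S-S$. At each $x\in S$ we then have $e\in V(x)$ and $-e\in T_C(x)$. Thus $\sigma(x,e)>0$ on $S$, contrary to Lemma 2 with $v\equiv e$.

If $S=\{\bar x\}$ and $y\in C$, apply Lemma 2 with $v(\bar x)=\bar x-y$. It gives $\langle u,y-\bar x\rangle\ge0$ for all $u\in F(\bar x)$. □

For these maps, then, a unique solution can be weak sharp only where $N_C$ has nonempty interior. On a polyhedron it must be a vertex, and on a Euclidean ball of dimension at least two it cannot be weak sharp at all.

The next two examples show the role of the hypotheses.

*Example 1* On $C=\mathbb R^n$, the map $F(x)=\{u:\min\{1,\|x\|\}\le\|u\|\le1\}$ is $1$-Lipschitz with compact values. Its solution set $\{0\}$ is weak sharp with parameter $1$, because $F(0)=B$. So convexity of the values cannot be omitted. The subdifferential of the norm shows in the same way that outer-semicontinuity cannot replace inner-semicontinuity.

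*Example 2* Let $C=\mathbb R^2_+$ and let $S$ be the segment from $0$ to $(1,1)$. Here $\dim N_C$ varies along $S$, and $w_{E_0}(S)=0$. For $\varepsilon>0$, put

$$
F(x):=\varepsilon\, d(x,S)(1,1)+B\cap\mathbb R^2_+ .
$$

On $S$ we have $0\in F(x)$, and off $S$ inequality (1) fails for $y=0$. So the solution set is $S$. Every $v\in V(x)$, $x\in S$, satisfies $v_1+v_2\ge0$. Hence $\sigma(x,v)=\|v^+\|\ge\|v\|/\sqrt2$, where $v^+$ is the positive part of $v$. Letting $\varepsilon\to0$ gives $\omega(C,S)=+\infty$.

Thus the first inequality in (8) can be strict. We do not determine $\omega(C,S)$ for all pairs along which $\dim N_C$ varies.

## 4 Weak sharp solution sets in Hilbert spaces

The *Hausdorff measure of noncompactness* of $S$ is

$$
\chi(S):=\inf\{r>0: S\subset A+rB\text{ for some finite } A\subset H\}.
$$

It is zero exactly when $S$ is compact, and $+\infty$ when $S$ is unbounded. In infinite dimensions it takes the place of the width. We first turn maps without approximate fixed points into weak sharp problems.

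**Lemma 3** *Let $K\subset S$ be nonempty, closed and convex. Let $q:K\to K$ be $\ell$-Lipschitz with $\|q(y)-y\|\ge\delta>0$ on $K$. Then $\omega(C,S)\ge\delta/(2\ell+3)$.*

*Proof* Put $p:=q\circ P_K$. Since $p(x)\in K$, we have $\|x-p(x)\|\ge\|P_Kx-p(x)\|\ge\delta$. Hence

$$
e(x):=\frac{x-p(x)}{\|x-p(x)\|}=P_B\Big(\frac{x-p(x)}{\delta}\Big)
$$

is Lipschitz with constant $(1+\ell)/\delta$. Let $\eta(x):=\min\{1,d(x,S)/\delta\}$ and

$$
F(x):=(1+\eta(x))e(x)+B.
$$

This map is admissible and Lipschitz with constant $(2\ell+3)/\delta$.

If $x\in C\setminus S$, then $\langle u,e(x)\rangle\ge\eta(x)>0$ for all $u\in F(x)$, so (1) fails for $y=p(x)$. If $x\in S$, then $0\in F(x)$. Moreover, for $v\in N_S(x)$ we have $\langle v,x-p(x)\rangle\ge0$, so

$$
\sigma(x,v)=\langle e(x),v\rangle+\|v\|\ge\|v\|.
$$

Thus the solution set is $S$, and it is weak sharp with parameter $1$. □

**Theorem 3** *There is an absolute constant $c>0$ such that the following hold in every Hilbert space $H$.*

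(a) *For all $S\subset C$, we have $\omega(C,S)\ge c\,\chi(S)$. In particular, $\omega(C,S)=+\infty$ if $S$ is unbounded.*

(b) *If $H$ is infinite dimensional, then*

$$
c\,\chi(S)\le\omega(H,S)\le2\chi(S),
$$

*and the factor $2$ is attained for $S=B$.*

*Proof* (a) We first find an absolute $c>0$ with the following property:

$$
s_k\in S,\quad s_k\rightharpoonup s_0,\quad \|s_k-s_0\|\to R>0\quad\Longrightarrow\quad\omega(C,S)\ge cR. \tag{11}
$$

The set $\Delta:=\{t\in\ell_2:t_k\ge0,\ \sum_kt_k\le1\}$ is closed, convex and noncompact. By the Lin–Sternfeld theorem, it has an $\ell_0$-Lipschitz self-map that moves every point by at least some $\delta_0>0$. Fix this map once and for all.

Let $s_k$ be as in (11), and note that $s_0\in S$. The vectors $z_k:=(s_k-s_0)/R$ tend weakly to $0$, and their norms tend to $1$. After passing to a subsequence,

$$
\sum_i\big|\|z_i\|^2-1\big|+\sum_{i\ne j}|\langle z_i,z_j\rangle|\le\tfrac12 .
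$$

Then $Jt:=\sum_kt_kz_k$ defines a linear map on $\ell_2$ with $\|t\|/\sqrt2\le\|Jt\|\le\sqrt2\|t\|$. The set $K:=s_0+RJ(\Delta)$ is closed and convex. It lies in $S$, because its points are limits of convex combinations of $s_0,s_1,\dots$.

Transported to $K$, the chosen self-map of $\Delta$ is $2\ell_0$-Lipschitz and moves every point by at least $R\delta_0/\sqrt2$. Lemma 3 gives (11) with $c=\delta_0/(\sqrt2(4\ell_0+3))$.

Now let $S$ be bounded and $0<r<\chi(S)$. For every finite dimensional subspace $M$, the set $P_MS$ is totally bounded, so some $s\in S$ has $d(s,M)>r$. Choose $s_k\in S$ inductively with $d(s_k,M_k)>r$, where $M_k:=\operatorname{span}\{s_1,\dots,s_{k-1}\}$. Along a subsequence, $s_k\rightharpoonup s_0$ and $\|s_k-s_0\|\to R$. The point $s_0$ lies in the closed span of the $s_k$, so $d(s_0,M_k)\to0$ and therefore $R\ge r$. By (11), $\omega(C,S)\ge cr$.

If $S$ is unbounded, take $s_0,s_k\in S$ with $\|s_k-s_0\|\to\infty$ and $d_k:=(s_k-s_0)/\|s_k-s_0\|\rightharpoonup d$. For any $R>0$, we have $s_0+Rd_k\in S$ for large $k$. If $d=0$, then (11) gives $\omega(C,S)\ge cR$. If $d\ne0$, then $S$ contains $s_0+\mathbb R_+d$, so $d$ is a recession direction of $S$. Lemma 3 with $K=S$ and $q(y)=y+Rd$ then gives $\omega(C,S)\ge R\|d\|/5$. In both cases let $R\to\infty$.

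(b) Only the upper bound remains, and we may assume that $S$ is bounded, hence weakly compact. Let $F,\alpha,L$ be as in Definition 3 with $C=H$, and let $r'>r>\chi(S)$. There is a finite dimensional subspace $M$ with $d(y,M)\le r$ for all $y\in S$. Choose $\tau\perp M$ with $\|\tau\|=r'$. The finite dimensional compact convex set

$$
D:=\tau+P_MS
$$

is then disjoint from $S$.

For $z\in D$ we have $0\notin F(z)$, so separation gives $g_z\in H$ with $\sigma(z,g_z)<0$. This inequality persists near $z$. By a partition of unity and the convexity of $\sigma(x,\cdot)$, there is a continuous $g:D\to H$ with

$$
\sigma(x,g(x))<0\quad\text{for all } x\in D. \tag{12}
$$

Define $\Gamma:D\rightrightarrows D$ by

$$
\Gamma(x):=\{\tau+P_My:\ y\text{ maximizes }\langle g(x),\cdot\rangle\text{ on } S\}.
$$

Its values are nonempty and convex. Its graph is closed: if $x_k\to x$ and $y_k$ are corresponding maximizers, then a subsequence of $y_k$ converges weakly to a maximizer $y$ for $g(x)$, and $P_My_k\to P_My$ along it.

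Kakutani's theorem gives $x\in D$ and $y\in S$ with $x=\tau+P_My$ and $g(x)\in N_S(y)=V(y)$. By (4) and (12),

$$
\alpha/L<\|x-y\|\le\|\tau\|+d(y,M)\le r'+r.
$$

Letting $r$ and $r'$ decrease to $\chi(S)$ proves the bound.

For $S=B$, the map $F(x)=x-B$ has $L=1$ and $\alpha=2$, while $\chi(B)\le1$. So equality holds. □

Thus, for unconstrained problems in infinite dimensions, a nonempty closed convex set is the weak sharp solution set of an admissible Lipschitz map if and only if it is not compact.

*Remark 3* There is no exact formula for $\omega(H,S)$ in terms of $\chi(S)$ alone. Let $\dim H=\infty$, $e\ne0$ and $S=B\cap e^\perp$, so that $\chi(S)=\chi(B)=1$. Repeating the proof of (b) with $M=\{0\}$ and $\tau$ a small multiple of $e$ gives $\omega(H,S)\le1$, whereas $\omega(H,B)=2$.

The constrained results of Sect. 3 do not extend to infinite dimensions.

*Example 3* Let $q$ be a Lipschitz self-map of the unit ball of $\ell_2$ without fixed points. In $H=\mathbb R^2\times\ell_2$, put

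$$
C:=\{(t,s,y):t^2\le s,\ \|y\|\le s\},\qquad F(t,s,y):=B_{\mathbb R^2}\times\{y-s\,q(y/s)\},
$$

with $F(0):=B_{\mathbb R^2}\times\{0\}$. This map is admissible and Lipschitz. If $s>0$, then (1) fails at the test point $(t,s,s\,q(y/s))$. So $0$ is the only solution.

Every $v=(v_t,v_s,v_y)\in T_C(0)$ has $\|v_y\|\le v_s$. Hence $\sigma(0,v)=\|(v_t,v_s)\|\ge\|v\|/\sqrt2$, and $\omega(C,\{0\})>0$. However, $\pm(1,0,0)\in T_C(0)$, so $E_1\ne\{0\}$ and $w_{E_1}(\{0\})=0$.

## 5 Finite convergence and its cost

For $x\in C$, let $\rho(x):=\sup_{u\in F(x)}\|P_{T_C(x)}(-u)\|$. Every unit vector $d\in T_C(x)$ satisfies $\langle-u,d\rangle\le\|P_{T_C(x)}(-u)\|$. So (3) gives

$$
\rho(x)\ge\sigma(x,\nu(x))\quad\text{for all } x\in C\setminus S. \tag{13}
$$

For an $L$-Lipschitz map satisfying (2), it follows that $\rho(x)\ge\alpha-L\,d(x,S)$ off $S$. This is the mechanism of [1, Theorem 4]: a sequence with $d(x_k,S)\to0$ and $\rho(x_k)\to0$ eventually lies in $S$. That theorem does not say how to produce such a sequence. For unconstrained problems in $\mathbb R^n$ with a bounded solution set, Theorem 1 makes one unnecessary.

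Let $\mathcal F$ be the class of admissible $L$-Lipschitz maps on $C=\mathbb R^n$ whose solution set is a nonempty closed convex subset of $RB$, weak sharp with parameter $\alpha$. An algorithm knows $n,L,\alpha,R$ and may use randomization. It chooses points $x_1,x_2,\dots$ in turn, and learns the whole set $F(x_j)$ after choosing $x_j$. Let $N^*$ be the least $N$ for which some algorithm, for every $F\in\mathcal F$, has an exact solution among $x_1,\dots,x_N$ with probability at least $1/2$.

**Theorem 4** *If $n\ge2$ and $\kappa:=LR/\alpha>2$, then*

$$
\frac12\Big(\frac{\kappa-2}{4}\Big)^n\le N^*\le\big\lceil(4\kappa)^n\big\rceil .
$$

*The upper bound is achieved by independent uniform sampling from $RB$.*

The lower bound uses a map that is constant outside a small ball and a thin tube. A device of this kind was used by Hirsch, Papadimitriou and Vavasis [7] for Brouwer fixed points.

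*Proof* Let $F\in\mathcal F$ have solution set $S$. By (10), $(\alpha/L)B\subset S-S$. So $S$ is a convex body, and the Rogers–Shephard inequality gives

$$
\frac{\operatorname{vol}S}{\operatorname{vol}(RB)}\ge\binom{2n}{n}^{-1}\kappa^{-n}\ge(4\kappa)^{-n}.
$$

Hence $\lceil(4\kappa)^n\rceil$ independent uniform points all miss $S$ with probability at most $\exp(-1)<1/2$.

For the lower bound, replace $F$ by $x\mapsto\frac4{LR}F(Rx)$. We may thus assume $R=1$, $L=4$ and $\alpha=2r$, where $r:=2/\kappa<1$. Fix a unit vector $e$ and a number $\eta>0$. Put $Z:=2rB\cup\mathbb Re$ and $\varepsilon:=(1+2/\eta)^{-1}$, and define

$$
\begin{aligned}
\theta(z)&:=\min\{1,\max\{0,2-\|z\|/r\}\},\\
\lambda(z)&:=\min\{1,d(z,Z)/\eta\},\\
f(z)&:=(1-\lambda(z))\,P_B(z-P_{rB}z)+\lambda(z)e,\\
G(z)&:=\theta(z)(P_{rB}z+rB)+\varepsilon f(z).
\end{aligned}
$$

For each $b\in B$, the map $z\mapsto\theta(z)(P_{rB}z+rb)$ is $3$-Lipschitz, and $f$ is $(1+2/\eta)$-Lipschitz. So $G$ is admissible and $4$-Lipschitz.

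To find its zeros, note that $P_B(z-P_{rB}z)$ is a positive multiple of $z$ when $\|z\|>r$.

- If $\|z\|\le r$, then $G(z)=z+rB$, which contains $0$.
- If $r<\|z\|\le2r$, then $\lambda(z)=0$, and $\langle u,z\rangle>0$ for all $u\in G(z)$.
- If $\|z\|>2r$, then $G(z)=\{\varepsilon f(z)\}$. Here $f(z)\ne0$, because either $\lambda(z)=0$ or $z$ and $e$ are linearly independent.

Thus the solution set of $G$ is $rB$. On its boundary $\sigma(z,z/r)=2r$, so it is weak sharp with parameter $\alpha$. Consequently $F_a:=G(\cdot-a)$ belongs to $\mathcal F$ for every $a\in(1-r)B$. Moreover,

$$
F_a(x)=\{\varepsilon e\}\quad\text{whenever } d(x-a,Z)\ge\eta. \tag{14}
$$

Take an algorithm that succeeds with $N$ points. Let $\xi_1,\dots,\xi_N$ be the random points it chooses when every answer is $\{\varepsilon e\}$. If $d(\xi_j-a,Z)\ge\eta$ for all $j$, then by (14) and induction it chooses the same points on $F_a$, and none of them is a solution. Therefore

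$$
\frac12\le\sum_{j=1}^N\operatorname{Prob}\{d(\xi_j-a,Z)<\eta\}\quad\text{for all } a\in(1-r)B. \tag{15}
$$

For fixed $x$, the points $a\in B$ with $d(x-a,Z)<\eta$ lie in the union of a ball of radius $2r+\eta$ and a cylinder of radius $\eta$ and length $2$. Averaging (15) over $a$ therefore gives

$$
\frac12\le N\left[\Big(\frac{2r+\eta}{1-r}\Big)^n+\frac{2(2\eta)^{n-1}}{\operatorname{vol}((1-r)B)}\right].
$$

This holds for every $\eta>0$. Since $n\ge2$, letting $\eta\to0$ yields

$$
N\ge\frac12\Big(\frac{1-r}{2r}\Big)^n=\frac12\Big(\frac{\kappa-2}{4}\Big)^n .
$$

□

*Remark 4* In fixed dimension $n\ge2$, the order $\kappa^n$ is also optimal for deterministic algorithms. A convex body $K$ with centroid $0$ satisfies the classical inclusion $-K\subset nK$, and hence $K-K\subset(n+1)K$. By (10), $S$ contains a ball of radius $\alpha/((n+1)L)$. So a fixed grid of $O(\kappa^n)$ points contains an exact solution for every $F\in\mathcal F$.

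We close with the inner-semicontinuous case. Assumption (A2) of [1, Theorem 4] asks only that $H$ be finite dimensional, that $F(S)$ be bounded, and that $F$ be closed-valued and inner-semicontinuous on $S$. This does not suffice for finite convergence, even on a triangle.

*Example 4* Let $C=\{(s,t):0\le t\le s\le1\}$, $F(0,0)=\{(0,0)\}$, and

$$
F(s,t)=\{t\}\times[0,1-t/s]\quad\text{for } s>0 .
$$

This map is admissible and bounded. It is continuous away from the origin, and inner-semicontinuous at the origin because $(t,0)\in F(s,t)$. If $t>0$, then (1) fails for $y=0$, while $0\in F(s,0)$. Thus $S=[0,1]\times\{0\}$.

We have $V(0,0)=\{0\}$ and $V(s,0)=\{0\}\times\mathbb R_+$ for $s>0$. So $S$ is weak sharp with parameter $1$. The points $x_k=(1/k,1/k)$ satisfy $d(x_k,S)\to0$ and $F(x_k)=\{(1/k,0)\}$, so $\rho(x_k)\to0$. Yet no $x_k$ lies in $S$.

The hypotheses of Theorem 2 restore the conclusion.

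**Proposition 1** *Let $\dim H<\infty$, and let $F$ be admissible and inner-semicontinuous. Suppose that its solution set $S$ is compact, convex and weak sharp with parameter $\alpha$, and that $N_C$ is constant on $S$. If $x_k\in C$, $d(x_k,S)\to0$ and $\limsup_k\rho(x_k)<\alpha$, then $x_k\in S$ for all large $k$.*

*Proof* Otherwise a subsequence lies outside $S$. Along it, (13) and Lemma 1(c) give $\liminf\rho(x_k)\ge\alpha$, a contradiction. □
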